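\documentclass[10pt,leqno]{amsart}
\usepackage{amsmath,amssymb,enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Meas}{\mathfrak{M}}
\newcommand{\Prob}{\mathfrak{P}}
\newcommand{\JJ}{\mathcal{J}}
\newcommand{\Sol}{\mathcal{S}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\cost}{c_{\mathrm{d}}}
\newcommand{\marg}{\mu_2^{\mathrm{d}}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\conv}{conv}
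\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title[Bilevel Kantorovich Problem with a Singular Marginal]
{The Bilevel Kantorovich Problem with a Singular Marginal:\\
Costs and Domains for Which the Quadratic Regularization Converges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Hillbrecht, Manns, and Meyer proved that the quadratic regularization of the bilevel Kantorovich problem converges for costs $h(x-y)$ with $h$ strictly convex and even, provided that the fixed marginal is absolutely continuous. For differentiable $h$, weak-$\ast$ continuous objectives, and dimension at least two, we determine when this proviso can be dropped. Under their coupling of the parameters, the regularization converges for all marginals on all convex domains if and only if $h$ is a function of a norm. For every other $h$, we construct a counterexample with a convex domain, a marginal with two atoms, and a linear objective. Convexity is sharp as well: if the set of admissible positions is neither convex nor contained in a line, then there is a counterexample in which $h$ is a smooth function of an ellipsoidal norm.
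\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

We study the regularization of an optimization problem that has an optimal transport problem among its constraints. Let $A\subset\R^d$ be compact and let $\marg$ be a fixed element of the set $\Prob(A)$ of probability measures on $A$. For $\mu_1\in\Prob(A)$, let $\Sol(\mu_1)$ be the solution set of the Kantorovich problem
\begin{equation}\tag{KP}\label{eq:KP}
  \min\Big\{\int \cost\dd\pi : \pi\ge0 \text{ has the marginals } \mu_1 \text{ and } \marg\Big\}
\end{equation}
with the cost $\cost(x,y)=h(x-y)$. The bilevel Kantorovich problem is
\begin{equation}\tag{BK}\label{eq:BK}
  \left\{\quad
  \begin{aligned}
    \min_{\pi,\mu_1}\quad & \JJ(\pi,\mu_1)\\
    \text{s.t.}\quad & \mu_1\in\Prob(A),\quad \pi\in\Sol(\mu_1).
  \end{aligned}\right.
\end{equation}
A typical instance is the reconstruction of $\mu_1$ from observations of the transport plan.

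Hillbrecht, Manns, and Meyer \cite{HM,HMM} approximate \eqref{eq:BK} by mollifying the marginals at a scale $\delta$ and adding the term $\frac\gamma2\|\pi\|_{L^2}^2$ from \cite{LMM} to the objective of \eqref{eq:KP}. In one version of their method, the cost is kept fixed. In the other, it is a further optimization variable, and its $W^{1,p}$-distance to $\cost$ is penalized. Suppose that $h$ is strictly convex and even, that $\JJ$ is weak-$\ast$ lower semicontinuous, bounded on bounded sets, and weak-$\ast$ continuous in $\pi$, and that $\marg$ is absolutely continuous. Then, by \cite[Theorem~3.5 and Remark~3.6]{HMM}, the minimizers of either version accumulate at solutions of \eqref{eq:BK} as $\delta\to0$ and $\gamma/\delta^{2d}\to0$.

Absolute continuity enters because it makes $\Sol(\mu_1)$ a singleton, cf.\ \cite{GM}. It excludes, for instance, empirical measures. For a singular $\marg$, problem \eqref{eq:BK} may choose the best among many optimal plans, whereas the regularized lower-level problem returns only one. Hillbrecht \cite{Hil} has analyzed this difficulty on finite sets. There, the version with variable cost always converges \cite[Corollary~2.12]{Hil}, while the version with fixed cost fails in an example with a metric cost and a discontinuous objective \cite[Remark~2.11]{Hil}. On a continuum, the upper level can also influence the plan by moving the mass of $\mu_1$ a little, which is almost free if $\JJ$ is weak-$\ast$ continuous in both arguments. For such objectives, we ask:
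\begin{itemize}
  \item For which functions $h$ does the regularization converge for every $\marg$?
  \item What does this require of the set $A$?
\end{itemize}

We treat both questions for $d\ge2$ and differentiable, strictly convex, even $h$. Convergence holds for all marginals on all convex domains if and only if $h$ is a function of a norm (Theorem~\ref{thm:cost}). For example, for every $\eps>0$ it holds for $h(\xi)=|\xi|^2+\eps|\xi|^4$ and fails for $h(\xi)=|\xi|^2+\eps\xi_1^4$. On a given set $A$ that is not contained in a line, it holds for all marginals and all functions of a norm if and only if $A$ is convex (Theorem~\ref{thm:domain}). In the counterexamples, $\marg$ has two atoms, $\JJ$ is linear, and no accumulation point of the regularized minimizers solves \eqref{eq:BK}. With fixed cost, this happens however $\gamma$ and $\delta$ tend to zero. With variable cost, we prove it for $\gamma=o(\delta^p)$, which is an admissible choice in \cite{HMM}.

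The positive part rests on a statement about \eqref{eq:KP} alone (Theorem~\ref{thm:enforce}). If $A$ is convex and $h$ is a function of a norm, then, given any optimal plan, one can perturb the first marginal so that \emph{all} optimal plans are close to the given one. For $h=|\cdot|^\beta$, this follows from the classical uniqueness of optimal plans at interior times of a Wasserstein geodesic \cite[Lemma~7.2.1]{AGS}. That argument needs homogeneity, because an interpolated plan is optimal for a rescaled cost. We keep its idea of moving mass towards its destination. We then order pieces of $\marg$ by the values of a Kantorovich potential, perturb each piece on its own scale, and restore the marginal by a fixed point argument modeled on Debreu's proof of the existence of market equilibria \cite{Deb}. The counterexamples use that smoothing atoms breaks ties between plans at first order in $\delta$. For the quadratic cost and Gaussian smoothing, such an effect was found by Ding and Niles-Weed \cite{DN}.

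Section~\ref{sec:prelim} recalls the regularized problems and gives a criterion for convergence. We verify it for functions of a norm in Section~\ref{sec:conv}. Section~\ref{sec:counter} contains the counterexamples and the two characterizations, and closes with two examples.

\subsection{Notation and Standing Assumptions}

We write $|\cdot|$ for the Euclidean norm and for the Lebesgue measure, $B(x,r)$ for open balls, and $[x]$ for the Dirac measure at $x$.

\subsubsection*{Domains}
We fix $d\ge2$ and $\rho>0$. The set $\Omega_*\subset\R^d$ is the closure of a bounded open set with Lipschitz boundary, and $\Omega:=\Omega_*\times\Omega_*$. As in \cite{HMM}, the marginals live on
\[
  A:=\{x\in\Omega_*:\dist(x,\partial\Omega_*)\ge\rho\},
\]
which we assume to be non-empty. This leaves room for the mollification. If $\Omega_*$ is convex, then so is $A$. Every non-empty compact convex set $A$ arises in this way, namely from $\Omega_*=A+\overline{B(0,\rho)}$.

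\subsubsection*{Marginals}
The measure $\marg\in\Prob(A)$ is arbitrary. By $\Meas(X)$ we denote the signed regular Borel measures on a compact set $X$, and we identify densities with the measures they induce. The Wasserstein distance $W_1$ metrizes weak-$\ast$ convergence on $\Prob(\Omega)$.

\subsubsection*{Cost Function}
We have $\cost(x,y)=h(x-y)$, where $h\colon\R^d\to\R$ is strictly convex, even, and differentiable, hence of class $C^1$. We say that $h$ is \emph{of norm type} if $h(\xi)=f(\|\xi\|)$ for some norm $\|\cdot\|$ on $\R^d$ and some function $f$. The exponent $p>2d$ is fixed, so that $W^{1,p}(\Omega)\hookrightarrow C(\Omega)$.

\subsubsection*{Bilevel Objective}
The functional $\JJ\colon\Meas(\Omega)\times\Meas(\Omega_*)\to\R$ is sequentially weak-$\ast$ continuous, and therefore bounded on bounded sets. This is more than is assumed in \cite{HMM}. Section~\ref{sec:ident} shows that continuity in $\pi$ alone would not suffice.

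\section{Preliminaries and Known Results}\label{sec:prelim}

Problem \eqref{eq:BK} has a solution \cite[Proposition~2.2]{HMM}, and we denote its optimal value by $V$. We use Kantorovich duality in the following form, see \cite[Proposition~1.11 and Theorem~1.39]{San}: for $\pi\in\Sol(\mu_1)$, there are $\phi,\psi\in C(A)$ with
\begin{equation}\label{eq:dual}
  \phi(x)+\psi(y)\le\cost(x,y)\ \text{ on } A\times A,\quad\text{with equality on }\supp\pi .
\end{equation}

\subsection{Quadratic Regularization}

Let $\gamma_n>0$ and $\delta_n\in(0,\rho]$ be null sequences. Let $\omega$ be the standard mollifier, which is positive on $B(0,1)$ and zero elsewhere, and put
\[
  \TT_n\mu:=\delta_n^{-d}\,\omega(\cdot/\delta_n)\ast\mu+\frac{\delta_n}{|\Omega_*|},\qquad \mu\in\Prob(A).
\]
For $c\in C(\Omega)$ and $\mu_1\in\Prob(A)$, let $\Sol_n(c,\mu_1)$ be the unique minimizer of $\int_\Omega c\,\pi+\frac{\gamma_n}2\|\pi\|_{L^2(\Omega)}^2$ among all non-negative $\pi\in L^2(\Omega)$ with the marginals $\TT_n\mu_1$ and $\TT_n\marg$. It has mass $1+\delta_n$. Both marginals are bounded away from zero, so \cite[Theorem~2.11]{LMM} provides $\alpha_1,\alpha_2\in L^2(\Omega_*)$ such that $\pi=\Sol_n(c,\mu_1)$ satisfies
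\begin{equation}\label{eq:optsys}
  \gamma_n\pi(x,y)=\max\{\alpha_1(x)+\alpha_2(y)-c(x,y),\,0\}\quad\text{a.e.\ in }\Omega.
\end{equation}
The two regularized problems of \cite{HMM} are
\begin{equation}\tag{BK$_n$}\label{eq:BKn}
  \min_{\mu_1\in\Prob(A)}\ \JJ\big(\Sol_n(\cost,\mu_1),\mu_1\big)
\end{equation}
and
\begin{equation}\tag{BK$_n^+$}\label{eq:BKnp}
  \min_{\mu_1\in\Prob(A),\ c\in W^{1,p}(\Omega)}\ \JJ\big(\Sol_n(c,\mu_1),\mu_1\big)
  +\frac1{p\gamma_n}\|c-\cost\|_{W^{1,p}(\Omega)}^p .
\end{equation}
Both have global minimizers, see \cite[Proposition~2.7, Remarks~2.8 and~3.6]{HMM}. In either case, we write $V_n$ for the optimal value and $(\bar\pi_n,\bar\mu_1^n,\bar c_n)$ for a minimizer together with its plan, where $\bar c_n=\cost$ for \eqref{eq:BKn}. A comparison with $c=\cost$ shows that
\begin{equation}\label{eq:costbound}
  \|\bar c_n-\cost\|_{W^{1,p}(\Omega)}\le C\gamma_n^{1/p}.
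\end{equation}
The coupling of the parameters used in \cite{HMM} is
\begin{equation}\label{eq:coupling}
  \gamma_n/\delta_n^{2d}\to0 .
\end{equation}

\begin{proposition}[{\cite[Proposition~3.3]{HMM}}]\label{prop:feas}
Assume \eqref{eq:coupling}. If $\mu_1^n\in\Prob(A)$ and $c_n\to\cost$ in $W^{1,p}(\Omega)$, then every weak-$\ast$ accumulation point of $(\Sol_n(c_n,\mu_1^n),\mu_1^n)$ is feasible for \eqref{eq:BK}.
\end{proposition}

\begin{definition}\label{def:conv}
The regularization \eqref{eq:BKn}, respectively \eqref{eq:BKnp}, is \emph{convergent for $(\Omega_*,h)$} if the following holds for all $\marg\in\Prob(A)$, all weak-$\ast$ continuous $\JJ$, and all parameters with \eqref{eq:coupling}: every weak-$\ast$ accumulation point of every sequence of minimizers $(\bar\pi_n,\bar\mu_1^n)$ solves \eqref{eq:BK}.
\end{definition}

\subsection{Enforceable Plans}

The following property takes over the role that uniqueness plays in \cite{HMM}.

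\begin{definition}
A plan $\pi\in\Sol(\mu_1)$ is \emph{enforceable} if, for every $\eps>0$, there is $\tilde\mu_1\in\Prob(A)$ such that $W_1(\sigma,\pi)\le\eps$ for all $\sigma\in\Sol(\tilde\mu_1)$.
\end{definition}

Note that neither $\marg$ nor the cost may be perturbed here. The next lemma is a variant of \cite[Corollary~3.4]{HMM}.

\begin{lemma}\label{lem:criterion}
Assume \eqref{eq:coupling} and let \eqref{eq:BK} have a solution $(\pi^*,\mu_1^*)$ with an enforceable plan. Then, for both regularizations, $V_n\to V$ and every weak-$\ast$ accumulation point of $(\bar\pi_n,\bar\mu_1^n)$ solves \eqref{eq:BK}.
\end{lemma}

\begin{proof}
Let $\tilde\mu_1^k$ be the marginal that belongs to $\eps=1/k$. We insert $\tilde\mu_1^k$ and $\cost$ into the regularized problems and apply Proposition~\ref{prop:feas} along a subsequence that realizes $\limsup_nV_n$. This gives $\sigma_k\in\Sol(\tilde\mu_1^k)$ with $\limsup_nV_n\le\JJ(\sigma_k,\tilde\mu_1^k)$. As $k\to\infty$, the plans $\sigma_k$ converge weakly-$\ast$ to $\pi^*$, and their first marginals converge to $\mu_1^*$. Hence $\limsup_nV_n\le V$.

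Every subsequence of $(\bar\pi_n,\bar\mu_1^n)$ has a further subsequence with a weak-$\ast$ limit $(\bar\pi,\bar\mu_1)$. Any such limit is feasible by \eqref{eq:costbound} and Proposition~\ref{prop:feas}. Along this subsequence, we therefore have $V\le\JJ(\bar\pi,\bar\mu_1)\le\liminf V_n$. Both assertions follow.
\end{proof}

\section{Convergence for Costs of Norm Type}\label{sec:conv}

\subsection{A Gradient Inequality}

We first express the norm type property by an inequality. Its strong form (ii) will give convergence, and a violation of its weak form (iii) will give a counterexample.

\begin{lemma}\label{lem:char}
The following are equivalent:
\begin{enumerate}[label=\textup{(\roman*)}]
\item $h$ is of norm type;
\item $(\nabla h(\xi)-\nabla h(\zeta))\cdot\xi>0$ whenever $\zeta\ne\xi$ and $h(\zeta)\le h(\xi)$;
\item $(\nabla h(\xi)-\nabla h(\zeta))\cdot\xi\ge0$ whenever $h(\zeta)=h(\xi)$ and $\nabla h(\xi)\cdot\nabla h(\zeta)>0$.
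\end{enumerate}
\end{lemma}

\begin{proof}
(i)$\Rightarrow$(ii). Restricting $h$ to a ray, we see that $f$ is $C^1$ on $[0,\infty)$ and that $f$ and $f'$ are strictly increasing. Thus $r:=\|\xi\|\ge s:=\|\zeta\|$ and $r>0$. We have $\nabla h(\xi)\cdot\xi=rf'(r)$. From $h(\zeta+t\xi)\le f(s+tr)$ for $t\ge0$, we get $\nabla h(\zeta)\cdot\xi\le rf'(s)$. This settles the case $s<r$. If $s=r$, strict convexity gives $\nabla h(\zeta)\cdot(\xi-\zeta)<h(\xi)-h(\zeta)=0$, so that $\nabla h(\zeta)\cdot\xi<\nabla h(\zeta)\cdot\zeta=rf'(r)$.

(ii)$\Rightarrow$(iii) is clear.

(iii)$\Rightarrow$(i). We may assume $h(0)=0$. Then $H(\xi):=\nabla h(\xi)\cdot\xi\ge h(\xi)>0$ for $\xi\ne0$, and $h$ increases strictly to infinity along each ray. By the implicit function theorem, each level set $\Sigma=\{h=t\}$, $t>0$, is a radial $C^1$-graph over the unit sphere. As $d\ge2$, any two of its points are joined by a $C^1$-curve in $\Sigma$. If $\xi\in\Sigma$ and $\zeta\in\Sigma$ is close to $\xi$, then (iii) applies in both orders and yields
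\[
  \nabla h(\xi)\cdot(\zeta-\xi)\le H(\zeta)-H(\xi)\le\nabla h(\zeta)\cdot(\zeta-\xi).
\]
Both bounds are $o(|\zeta-\xi|)$, since $h$ is $C^1$ and $h(\zeta)=h(\xi)$. Hence $H$ has derivative zero along every $C^1$-curve in $\Sigma$ and is constant on $\Sigma$.

So $H=\Theta\circ h$ away from the origin for some $\Theta\colon(0,\infty)\to(0,\infty)$, and restriction to a ray shows that $\Theta$ is continuous. Define
\[
  \|\xi\|:=\exp\int_1^{h(\xi)}\frac{\mathrm{d}t}{\Theta(t)}\quad\text{for }\xi\ne0,\qquad \|0\|:=0 .
\]
Then $\frac{\mathrm d}{\mathrm dr}\log\|r\xi\|=1/r$ for $r>0$. Thus $\|\cdot\|$ is positively homogeneous, even, and positive away from the origin, and its unit ball is the convex set $\{h\le1\}$. It is therefore a norm. Since it is a strictly increasing function of $h$, we obtain (i).
\end{proof}

For $x,y\in A$ and $t\in[0,1]$, we write $x_t:=x+t(y-x)$.

\begin{lemma}\label{lem:segment}
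Let $h$ be of norm type. For every $\kappa>0$, there is $\eta(\kappa)>0$ such that, for all $x,y,y'\in A$ with $|y-y'|\ge\kappa$, the function $g:=\cost(\cdot,y')-\cost(\cdot,y)$ satisfies
\[
  g(x_t)>\min\{g(x),\eta(\kappa)\}\quad\text{for all }t\in(0,1).
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:char}(ii) with $\xi=z-y$ and $\zeta=z-y'$, the inequality $g(z)\le0$ implies $\nabla g(z)\cdot(y-z)>0$. So $g(z)$ is positive on the compact set of all $(z,y,y')\in(\conv A)\times A\times A$ with $|y-y'|\ge\kappa$ and $\nabla g(z)\cdot(y-z)\le0$. It therefore exceeds some $\eta>0$ on this set. For $u(t):=g(x_t)$ and $t\in[0,1)$, it follows that
\[
  u(t)\le\eta\quad\Longrightarrow\quad u'(t)=\frac{\nabla g(x_t)\cdot(y-x_t)}{1-t}>0 .
\]
Hence $u$ is larger than $\min\{u(0),\eta\}$ for small $t>0$, and it cannot return to this level in $(0,1)$.
\end{proof}

\subsection{Construction of the Perturbed Marginal}

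The next lemma will keep the second marginal exactly equal to $\marg$. One may think of $w_i(y,s)$ as the benefit that a point $y$ draws from option $i$ when this option is subsidized at level $s$. The lemma finds positive subsidies under which each option attracts a prescribed mass.

\begin{lemma}\label{lem:equilibrium}
Let $K\subset\R^d$ be compact, $\tau>0$, and $0\le\nu_1,\dots,\nu_N\in\Meas(K)$. Let $w_1,\dots,w_N\colon K\times(0,\tau]\to\R$ be continuous and assume that, for all $i$ and $s$,
\begin{equation}\label{eq:w}
  w_i(y,s)\le s\ \text{ for }y\in K,\qquad w_i(y,s)>0\ \text{ for }y\in\supp\nu_i .
\end{equation}
Then there are $s\in(0,\tau]^N$ and measures $\tilde\nu_i\ge0$ with $\sum_i\tilde\nu_i=\sum_i\nu_i$ such that, for every $i$, we have $\tilde\nu_i(K)=\nu_i(K)$ and
\begin{equation}\label{eq:best}
  w_i(y,s_i)=\max_k w_k(y,s_k)\quad\text{for all }y\in\supp\tilde\nu_i .
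\end{equation}
\end{lemma}

\begin{proof}
Put $\nu:=\sum_i\nu_i$. By compactness, there are $\tau=t_0>t_1>\dots>t_N>0$ with
\begin{equation}\label{eq:scales}
  w_i(y,s)>t_{k+1}\quad\text{for all } i,\ y\in\supp\nu_i,\ s\in[t_k,\tau],\ 0\le k<N .
\end{equation}
Let $S:=[t_N,t_0]^N$. For $s\in S$, let $E(s)\subset\R^N$ be the set of all vectors $(\tilde\nu_i(K)-\nu_i(K))_i$, where $\nu=\sum_i\tilde\nu_i$ is a decomposition into non-negative measures that satisfies \eqref{eq:best}. These decompositions are exactly the maximizers of $\sum_i\int w_i(y,s_i)\dd\tilde\nu_i(y)$ over the convex and weak-$\ast$ compact set of all decompositions of $\nu$. Therefore $E$ has a closed graph and non-empty convex values in the cube $C:=[-\nu(K),\nu(K)]^N$. Kakutani's fixed point theorem, applied on $S\times C$ to
\[
  (s,e)\mapsto\Big(\argmin_{s'\in S}\ e\cdot s'\Big)\times E(s),
\]
gives $s\in S$ and $e\in E(s)$ such that $e_i>0$ implies $s_i=t_N$, and $e_i<0$ implies $s_i=t_0$. Let $(\tilde\nu_i)$ be a decomposition that belongs to $e$. It remains to show that $e=0$.

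Suppose not. As $\sum_ie_i=0$, some $e_i$ is negative, and this index has $s_i=t_0$. Hence one of the $N$ intervals $(t_{k+1},t_k)$ contains no component of $s$. Let $I:=\{i:s_i\ge t_k\}$. Then $e_i\le0$ for all $i\in I$, with strict inequality at least once, so that $\sum_{i\in I}e_i<0$.

On $Y:=\bigcup_{i\in I}\supp\nu_i$, the maximum in \eqref{eq:best} exceeds $t_{k+1}$ by \eqref{eq:scales}. For $l\notin I$, on the other hand, $w_l(y,s_l)\le s_l\le t_{k+1}$, and so $\tilde\nu_l(Y)=0$. This gives $\sum_{i\in I}\tilde\nu_i(K)\ge\nu(Y)\ge\sum_{i\in I}\nu_i(K)$, a contradiction.
\end{proof}

\begin{theorem}\label{thm:enforce}
Let $h$ be of norm type, $\mu_1,\marg\in\Prob(A)$, and $\pi\in\Sol(\mu_1)$. Suppose that
\begin{equation}\label{eq:inward}
  \text{for every $(x,y)\in\supp\pi$, we have $x_t\in A$ for all small $t>0$,}
\end{equation}
as is the case if $A$ is convex. Then $\pi$ is enforceable.
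\end{theorem}

\begin{proof}
Let $\eps\in(0,1)$ and let $\phi,\psi$ be as in \eqref{eq:dual}.

\emph{Step 1: ordered pieces of $\marg$.}
By inner regularity, there are finitely many disjoint compact sets $G_k\subset A$ of diameter at most $\eps$ whose union has $\marg$-measure at least $1-\eps/2$. Let $\kappa>0$ be a lower bound for their mutual distances, and let $\eta:=\eta(\kappa)$. Choose compact subsets of the finitely many non-empty sets
\[
  G_k\cap\{l\eta\le\psi<(l+1)\eta\},\qquad l\in\mathbb Z,
\]
with total measure at least $1-\eps$. We replace each of them by the support of the restriction of $\marg$ to it and discard the empty ones. We then list them as $K_1,\dots,K_J$ in such a way that $l$ is non-decreasing. Put $K:=K_1\cup\dots\cup K_J$ and $L_j:=K_1\cup\dots\cup K_{j-1}$. We claim that
\begin{equation}\label{eq:access}
  \cost(x_t,y')-\psi(y')>\cost(x_t,y)-\psi(y)
\end{equation}
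for all $(x,y)\in\supp\pi$ with $y\in K_j$, all $y'\in L_j$, and all $t\in(0,1)$.

Indeed, with $g$ from Lemma~\ref{lem:segment}, \eqref{eq:dual} gives $g(x)\ge\psi(y')-\psi(y)$. If $y$ and $y'$ lie in different sets $G_k$, then $|y-y'|\ge\kappa$ and $\psi(y')-\psi(y)<\eta(\kappa)$. If they lie in the same set, then $y'$ has a smaller index $l$, and $\psi(y')-\psi(y)<0<\eta(|y-y'|)$. In both cases, Lemma~\ref{lem:segment} yields $g(x_t)>\psi(y')-\psi(y)$, which is \eqref{eq:access}.

\emph{Step 2: a new potential on $K$.}
Partition $A$ into non-empty Borel sets $A_1,\dots,A_N$ of diameter at most $\eps$, and let $X_i:=\{z\in A:\dist(z,A_i)\le\eps\}$. Let $\pi_{ij}$ be the restriction of $\pi$ to $A_i\times K_j$, and let $\nu_{ij}$ be its second marginal. For $s>0$, $z\in A$, and $y\in K_j$, define the continuous functions
\begin{align*}
  \phi_j(z,s)&:=\min\Big\{\phi(z)+s,\ \min_{y'\in L_j}\big(\cost(z,y')-\psi(y')\big)\Big\},\\
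  w_{ij}(y,s)&:=\max_{z\in X_i}\ \big(\phi_j(z,s)+\psi(y)-\cost(z,y)\big),
\end{align*}
where $\min\emptyset=\infty$. By \eqref{eq:dual}, we have $w_{ij}(y,s)\le s$. If $y\in\supp\nu_{ij}$, then there is $x\in\overline{A_i}$ with $(x,y)\in\supp\pi$. For small $t>0$, we have $x_t\in X_i$ by \eqref{eq:inward}, and $\phi(x_t)+s+\psi(y)-\cost(x_t,y)>0$ by continuity. Together with \eqref{eq:access} and the compactness of $L_j$, this shows that $w_{ij}(y,s)>0$. Thus \eqref{eq:w} holds for each $j$.

We now apply Lemma~\ref{lem:equilibrium} on $K_j$ for $j=J,J-1,\dots,1$, with $\tau=\tau_j$ chosen below. It provides numbers $s_{ij}\in(0,\tau_j]$ and measures $\tilde\nu_{ij}$, and we set
\[
  \bar w(y):=\max_i w_{ij}(y,s_{ij}),\qquad y\in K_j .
\]
This function is continuous. It is positive, because $K_j=\bigcup_i\supp\nu_{ij}$. We can therefore start with $\tau_J:=1$ and choose $\tau_j>0$ at each later stage such that
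\begin{equation}\label{eq:tau}
  \tau_j<\bar w\quad\text{on }K_{j+1}\cup\dots\cup K_J .
\end{equation}
Put $\tilde\psi:=\psi-\bar w\in C(K)$. Let $z_{ij}(y)\in X_i$ be a maximizer in the definition of $w_{ij}(y,s_{ij})$. We take the lexicographically smallest one, so that $z_{ij}$ is a Borel map. Let $\tilde\pi_{ij}$ be the image of $\tilde\nu_{ij}$ under $y\mapsto(z_{ij}(y),y)$. It has the same mass as $\pi_{ij}$.

Let $y\in\supp\tilde\nu_{ij}$ and $z=z_{ij}(y)$. By \eqref{eq:best}, we have $\cost(z,y)-\tilde\psi(y)=\phi_j(z,s_{ij})$. We compare this with the value at any other $y'\in K$:
\begin{itemize}
\item If $y'\in K_j$, then $\bar w(y')\ge w_{ij}(y',s_{ij})$ gives $\cost(z,y')-\tilde\psi(y')\ge\phi_j(z,s_{ij})$.
\item If $y'\in L_j$, then $\cost(z,y')-\tilde\psi(y')>\cost(z,y')-\psi(y')\ge\phi_j(z,s_{ij})$.
\item Otherwise, $\cost(z,y')-\tilde\psi(y')>\phi(z)+\tau_j\ge\phi_j(z,s_{ij})$ by \eqref{eq:dual} and \eqref{eq:tau}.
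\end{itemize}
Consequently, for $\tilde\pi_{ij}$-almost all $(z,y)$,
\begin{equation}\label{eq:strict}
  \text{$y$ minimizes $\cost(z,\cdot)-\tilde\psi$ over $K$, and all minimizers lie in $K_j$.}
\end{equation}

\emph{Step 3: the perturbed marginal.}
Define
\begin{align*}
  \tilde\phi(z)&:=\min_{y\in K}\big(\cost(z,y)-\tilde\psi(y)\big)&&\text{for }z\in A,\\
  \tilde\psi(y)&:=\min_{z\in A}\big(\cost(z,y)-\tilde\phi(z)\big)&&\text{for }y\in A\setminus K,
\end{align*}
and let $z_0(y)$ be a Borel selection of minimizers in the second line. These are bounded Borel functions with $\tilde\phi(z)+\tilde\psi(y)\le\cost(z,y)$ on $A\times A$. Denote by $\Gamma$ the set where equality holds.

Let $\tilde\pi_0$ be the image of $\marg|_{A\setminus K}$ under $y\mapsto(z_0(y),y)$, and let $\tilde\pi:=\tilde\pi_0+\sum_{i,j}\tilde\pi_{ij}$. The second marginal of $\tilde\pi$ is $\marg$, and we call its first marginal $\tilde\mu_1\in\Prob(A)$. By \eqref{eq:strict}, $\tilde\pi$ is concentrated on $\Gamma$. Hence the optimal value of \eqref{eq:KP} for $\tilde\mu_1$ equals $\int\tilde\phi\dd\tilde\mu_1+\int\tilde\psi\dd\marg$, and every $\sigma\in\Sol(\tilde\mu_1)$ is concentrated on $\Gamma$.

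Fix such a $\sigma$. Multiplying it by the densities, with respect to $\tilde\mu_1$, of the first marginals of $\tilde\pi_0$ and $\tilde\pi_{ij}$, we obtain a decomposition $\sigma=\sigma_0+\sum_{i,j}\sigma_{ij}$. Here $\sigma_{ij}$ has the same first marginal as $\tilde\pi_{ij}$, and $\sigma_0$ has mass $\marg(A\setminus K)\le\eps$. By \eqref{eq:strict}, $\sigma_{ij}$ is concentrated on $X_i\times(K_j\cup(A\setminus K))$.

Now couple each $\sigma_{ij}$ with $\pi_{ij}$, and $\sigma_0$ with the rest of $\pi$, in any way. Apart from $\sigma_0$ and the part of $\sigma$ on $A\times(A\setminus K)$, which together have mass at most $2\eps$, all mass is moved by at most $3\eps$. Therefore $W_1(\sigma,\pi)\le(3+2\diam\Omega)\,\eps$.
\end{proof}

Together with Lemma~\ref{lem:criterion}, this proves the positive half of our results.

\begin{corollary}\label{cor:conv}
If $h$ is of norm type and $A$ is convex, then \eqref{eq:BKn} and \eqref{eq:BKnp} are convergent for $(\Omega_*,h)$, and \eqref{eq:coupling} implies $V_n\to V$.
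\end{corollary}

\begin{remark}
Under these assumptions, Theorem~\ref{thm:enforce} also shows that the optimistic and the pessimistic formulation of the bilevel problem have the same value:
\[
  \min_{\mu_1\in\Prob(A)}\ \min_{\pi\in\Sol(\mu_1)}\JJ(\pi,\mu_1)
  =\inf_{\mu_1\in\Prob(A)}\ \max_{\pi\in\Sol(\mu_1)}\JJ(\pi,\mu_1).
\]
Moreover, for fixed cost, the quadratic term enters only through Proposition~\ref{prop:feas}. The corollary thus carries over to any regularization of \eqref{eq:KP} whose plans are bounded in $\Meas(\Omega)$ and satisfy the conclusion of that proposition.
\end{remark}

\section{Counterexamples and Characterizations}\label{sec:counter}

\subsection{An Obstruction with Two Atoms}

Let $b_1\ne b_2$ be points of $A$, and put
\[
  \marg:=\tfrac12\big([b_1]+[b_2]\big),\qquad g:=\cost(\cdot,b_2)-\cost(\cdot,b_1).
\]
Sending $x_1$ to $b_1$ and $x_2$ to $b_2$ is optimal if and only if $g(x_1)\ge g(x_2)$. We look for points at which this holds with equality and cannot be made strict by a small admissible displacement.

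\begin{definition}\label{def:block}
Let $A'\subset A$ be closed and let $a_1\ne a_2$ be points of $A'$. The configuration $(a_1,a_2,b_1,b_2)$ is \emph{blocked on $A'$} if
\begin{enumerate}[label=(B\arabic*)]
\item\label{it:B1} $g(a_1)=g(a_2)$, $a_1$ is a local maximizer of $g$ on $A'$, and $a_2$ is a local minimizer of $g$ on $A'$;
\item\label{it:B2} $|\nabla g(a_1)|+|\nabla g(a_2)|<|Q_1|+|Q_2|$, where $Q_j:=\nabla h(a_1-b_j)-\nabla h(a_2-b_j)$.
\end{enumerate}
\end{definition}

Except in Section~\ref{sec:ident}, we take $A'=A$. Condition \ref{it:B2} is used to control the mollification, which carries mass out of $A'$. By \ref{it:B1}, the plan
\[
  \pi^*:=\tfrac12\big([(a_1,b_1)]+[(a_2,b_2)]\big)
\]
belongs to $\Sol(\mu_1^*)$, where $\mu_1^*:=\frac12([a_1]+[a_2])$. The next result needs no coupling of $\gamma_n$ and $\delta_n$.

\begin{proposition}\label{prop:block}
Let $(a_1,a_2,b_1,b_2)$ be blocked on $A'$. Let $\mu_1^n\in\Prob(A')$, and let $c_n\in C(\Omega)$ satisfy $\|c_n-\cost\|_{C(\Omega)}=o(\delta_n)$. Then $\pi^*$ is not a weak-$\ast$ accumulation point of $\pi_n:=\Sol_n(c_n,\mu_1^n)$.
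\end{proposition}

\begin{proof}
Suppose that a subsequence, which we do not relabel, converges to $\pi^*$. Throughout, $n$ is large, and we write $\delta=\delta_n$, $m_1=\TT_n\mu_1^n$, and $m_2=\TT_n\marg$. Define $\vartheta>0$ by
\[
  9\vartheta=|Q_1|+|Q_2|-|\nabla g(a_1)|-|\nabla g(a_2)|.
\]
Let $U_j:=B(a_j,r)\cap\Omega_*$ with a small $r>0$ that does not depend on $n$, so that in particular $U_1\cap U_2=\emptyset$. Consider the caps
\[
  Y_j:=\big\{b_j+u: |u|\le\delta,\ (-1)^jQ_j\cdot u\ge(|Q_j|-\vartheta)\delta\big\}\subset\Omega_*,\qquad j=1,2 .
\]

\emph{Step 1: exchanging the destinations lowers the cost.}
Let $x_j\in U_j$ with $\dist(x_j,A')\le\delta$, and let $y_j=b_j+u_j\in Y_j$. If $r$ is small enough, then the continuity of $\nabla h$ gives
\[
  \big|\cost(x_i,y_j)-\cost(x_i,b_j)+\nabla h(a_i-b_j)\cdot u_j\big|\le\vartheta\delta,\qquad i,j=1,2 .
\]
Comparing $x_j$ with a nearest point of $A'$ and using \ref{it:B1}, we also get
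\[
  g(x_1)-g(x_2)\le\big(|\nabla g(a_1)|+|\nabla g(a_2)|+2\vartheta\big)\delta .
\]
For $\Delta(c):=c(x_1,y_2)+c(x_2,y_1)-c(x_1,y_1)-c(x_2,y_2)$, it follows that
\[
  \Delta(\cost)\le g(x_1)-g(x_2)+Q_1\cdot u_1-Q_2\cdot u_2+4\vartheta\delta\le-\vartheta\delta .
\]
Hence, for large $n$ and all such points,
\begin{equation}\label{eq:swap}
  \Delta(c_n)<0 .
\end{equation}

\emph{Step 2: the density is typically smaller at the exchanged pairs.}
There are constants $\kappa,C>0$, independent of $n$, with
\[
  \int_{Y_j}m_2\ge\kappa,\qquad |Y_j|\le C\delta^d,\qquad m_2\le C\delta^{-d}.
\]
The set $(\Omega_*\setminus U_j)\times Y_j$ lies in a fixed closed $\pi^*$-null set. Therefore
\[
  \eps_n:=\max_{j=1,2}\pi_n\big((\Omega_*\setminus U_j)\times Y_j\big)\to0 .
\]
Put $\theta:=\kappa/(8C)$ and
\begin{align*}
  F&:=\{(x,y)\in\Omega:\pi_n(x,y)>\theta\delta^{-d}m_1(x)\},\\
  F_j&:=\{(x,y)\in F\cap(U_j\times Y_j):\dist(x,A')\le\delta\}.
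\end{align*}
The total mass of $m_1$ is at most $2$, and its mass on $\{\dist(\cdot,A')>\delta\}$ is at most $\delta$. Thus
\[
  \pi_n(F_j)\ge\kappa-\eps_n-\delta-2C\theta\ge\kappa/2 .
\]
For $i\ne j$, on the other hand,
\[
  \int_{F\cap(U_i\times Y_j)}m_1(x)\,m_2(y)\dd(x,y)\le\frac C\theta\,\pi_n(U_i\times Y_j)\le\frac C\theta\,\eps_n .
\]
Under the measure $\pi_n\otimes\pi_n$ on the quadruples $((x_1,y_1),(x_2,y_2))$, each of the pairs $(x_1,y_2)$ and $(x_2,y_1)$ has the density $m_1\otimes m_2$. So the quadruples in $F_1\times F_2$ with $(x_1,y_2)\notin F$ and $(x_2,y_1)\notin F$ have measure at least $\kappa^2/4-2C\eps_n/\theta>0$. We pick one of them for which \eqref{eq:optsys} holds at all four pairs $(x_i,y_j)$. By the definition of $F$,
\begin{equation}\label{eq:density}
  \pi_n(x_1,y_2)<\pi_n(x_1,y_1),\qquad \pi_n(x_2,y_1)<\pi_n(x_2,y_2).
\end{equation}

\emph{Step 3: contradiction.}
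By \eqref{eq:optsys}, $\gamma_n\pi_n(x_i,y_j)\ge\alpha_1(x_i)+\alpha_2(y_j)-c_n(x_i,y_j)$. Equality holds for $i=j$, where the density is positive. Together with \eqref{eq:swap}, this gives
\[
  \gamma_n\big(\pi_n(x_1,y_2)+\pi_n(x_2,y_1)-\pi_n(x_1,y_1)-\pi_n(x_2,y_2)\big)\ge-\Delta(c_n)>0,
\]
which contradicts \eqref{eq:density}.
\end{proof}

\begin{corollary}\label{cor:fail}
Let $(a_1,a_2,b_1,b_2)$ be blocked on $A$, let $\marg=\frac12([b_1]+[b_2])$, and let
\[
  \JJ(\pi,\mu_1):=\int_\Omega\chi\dd\pi,\qquad
  \chi(x,y):=\prod_{j=1}^2\big(|x-a_j|^2+|y-b_j|^2\big).
\]
Then, for all null sequences $\gamma_n$ and $\delta_n$, no weak-$\ast$ accumulation point of minimizers of \eqref{eq:BKn} solves \eqref{eq:BK}, and $\liminf_nV_n>V$. The same is true for \eqref{eq:BKnp} if $\gamma_n=o(\delta_n^p)$. In particular, neither regularization is convergent for $(\Omega_*,h)$.
\end{corollary}

\begin{proof}
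Among the non-negative measures with second marginal $\marg$, the functional $\JJ$ vanishes at $\pi^*$ and is positive elsewhere. So $V=0$, and $(\pi^*,\mu_1^*)$ is the only solution of \eqref{eq:BK}. In both cases, \eqref{eq:costbound} gives $\|\bar c_n-\cost\|_{C(\Omega)}=o(\delta_n)$. Every accumulation point $\bar\pi$ of the bounded sequence $\bar\pi_n$ is non-negative and has second marginal $\marg$. It differs from $\pi^*$ by Proposition~\ref{prop:block}, and hence $\int\chi\dd\bar\pi>0$. Finally, $\gamma_n=o(\delta_n^p)$ implies \eqref{eq:coupling}, because $p>2d$.
\end{proof}

\subsection{Sharpness of the Condition on the Cost}

\begin{theorem}\label{thm:cost}
Let $d\ge2$ and let $h$ be differentiable, strictly convex, and even. The following are equivalent:
\begin{enumerate}[label=\textup{(\alph*)}]
\item $h$ is of norm type;
\item for all convex $\Omega_*$ and all $\mu_1,\marg\in\Prob(A)$, every $\pi\in\Sol(\mu_1)$ is enforceable;
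\item \eqref{eq:BKn} is convergent for $(\Omega_*,h)$ whenever $\Omega_*$ is convex;
\item \eqref{eq:BKnp} is convergent for $(\Omega_*,h)$ whenever $\Omega_*$ is convex.
\end{enumerate}
If $h$ is not of norm type, then there is a convex $\Omega_*$ with a configuration that is blocked on $A$, so that Corollary~\ref{cor:fail} applies.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:enforce} shows that (a) implies (b), and Lemma~\ref{lem:criterion} shows that (b) implies (c) and (d). By Corollary~\ref{cor:fail}, it remains to prove the last assertion.

Let $h$ not be of norm type. By Lemma~\ref{lem:char}, there are $\xi,\zeta\in\R^d$ such that, with $q:=\nabla h(\zeta)-\nabla h(\xi)$,
\[
  h(\xi)=h(\zeta),\qquad \nabla h(\xi)\cdot\nabla h(\zeta)>0,\qquad q\cdot\xi>0 .
\]
In particular, $\xi\ne\zeta$. The monotonicity of $\nabla h$ gives $q\cdot\zeta\ge q\cdot\xi>0$. Put
\[
  a:=\tfrac12(\zeta+\xi),\qquad b:=\tfrac12(\zeta-\xi),\qquad (a_1,a_2,b_1,b_2):=(a,-a,b,-b).
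\]
Then $b\ne0$ and $|q\cdot b|<q\cdot a$. Let $A$ be the convex hull of the points $\pm a$ and of two closed balls of equal radius around $\pm b$. We take the radius so small that $|q\cdot x|<q\cdot a$ on these balls. Set $\Omega_*:=A+\overline{B(0,\rho)}$.

By compactness, there is $\kappa>0$ such that $q\cdot(x-a)+\kappa|x-a|\le0$ on the two balls and at $\pm a$. The left-hand side is convex in $x$, so the inequality holds on all of $A$. The function $g(x)=h(x+b)-h(x-b)$ satisfies $g(a)=0$ and $\nabla g(a)=q$. Therefore
\[
  g(x)\le-\kappa|x-a|+o(|x-a|)\quad\text{as }A\ni x\to a,
\]
and $a$ is a local maximizer of $g$ on $A$. Since $g$ is odd and $A=-A$, the point $-a$ is a local minimizer, with $g(-a)=0$ and $\nabla g(-a)=q$. This proves \ref{it:B1}.

As $\nabla h$ is odd, we have $Q_1=Q_2=\nabla h(\zeta)+\nabla h(\xi)$. Hence $|Q_j|^2-|q|^2=4\,\nabla h(\xi)\cdot\nabla h(\zeta)>0$, which proves \ref{it:B2}.
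\end{proof}

\begin{remark}
For $h(\xi)=|\xi|^2+\eps\xi_1^4$ with $\eps>0$, the function $\nabla h(\xi)\cdot\xi=2h(\xi)+2\eps\xi_1^4$ is not constant on level sets, so $h$ is not of norm type. Absolute continuity thus cannot be removed from \cite[Theorem~3.5]{HMM} even for linear objectives, convex domains, and uniformly convex polynomial costs whose coefficients are arbitrarily close to those of $|\xi|^2$.
\end{remark}

\subsection{Sharpness of the Condition on the Domain}

If $A$ lies in a line, then \eqref{eq:KP} is a one-dimensional problem with a strictly convex cost. Its solution is unique \cite[Theorem~2.9]{San}, and Lemma~\ref{lem:criterion} applies. In all other cases, the convexity of $A$ in Corollary~\ref{cor:conv} is necessary.

\begin{theorem}\label{thm:domain}
Suppose that $A$ is not contained in a line. Then \eqref{eq:BKn} is convergent for $(\Omega_*,h)$ for all differentiable, strictly convex $h$ of norm type if and only if $A$ is convex. The same holds for \eqref{eq:BKnp}. If $A$ is not convex, then there is a strictly convex $h\in C^\infty(\R^d)$, which is a function of an ellipsoidal norm, with a configuration that is blocked on $A$.
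\end{theorem}

\begin{proof}
By Corollaries~\ref{cor:conv} and~\ref{cor:fail}, only the last assertion needs a proof.

\emph{Step 1: geometry.}
Since $A$ is closed and not convex, it contains points $b_1\ne b_2$ such that the open segment between them misses $A$. After a translation, $b_1=b$ and $b_2=-b$. Let $P$ be the orthogonal projection onto $b^\perp$, take $z\in A\setminus\R b$, and put
\[
  \ell(x):=\frac{b\cdot x}{|b|^2}+k\,(Pz)\cdot x,\qquad M:=\max_A\ell .
\]
We fix $k$ so large that $M$ is not attained on $\R b$. Then $M>\ell(b)=1$. On $A\cap\R b$, the function $\ell$ takes neither the value $\frac12$ nor the value $M$. By compactness, there is $r_1>0$ with
\begin{equation}\label{eq:tube}
  \ell(x)\notin\{\tfrac12,M\}\quad\text{for all $x\in A$ with }|Px|\le r_1 .
\end{equation}
Set $r_0:=r_1/(20M)$.

\emph{Step 2: a family of costs.}
For $\theta\in[\frac1{2M},\frac5{4M}]$, choose $f\in C^\infty([0,\infty))$ with $f''>0$ and
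\[
  f(r)=r^2+r^4/r_0^2\ \text{ for }r\le\sqrt2\,r_0,\qquad f'(r)=2\theta r\ \text{ for }r\ge r_1 .
\]
This is possible, because $f'(\sqrt2\,r_0)=10\sqrt2\,r_0<r_1/M\le2\theta r_1$. For $R\ge1$, let
\[
  \|\xi\|^2:=|P\xi|^2+R^{-2}\ell(\xi)^2,\qquad h(\xi):=R^2f(\|\xi\|).
\]
Then $\|\cdot\|$ is an ellipsoidal norm, and $h$ is smooth, even, and strictly convex. We have $\|x\pm b\|^2=|Px|^2+R^{-2}(\ell(x)\pm1)^2$. For all large $R$, the function $g(x)=h(x+b)-h(x-b)$ therefore satisfies, for $x\in\Omega_*$,
\begin{align}
  g(x)&=4\theta\,\ell(x)&&\text{if }|Px|\ge r_1,\label{eq:outer}\\
  g(x)&=4\ell(x)\Big(1+\frac2{r_0^2}\Big(|Px|^2+\frac{\ell(x)^2+1}{R^2}\Big)\Big)&&\text{if }|Px|\le r_0.\label{eq:inner}
\end{align}
The second formula does not involve $\theta$.

\emph{Step 3: verification of \ref{it:B1}.}
Let $a_2$ minimize \eqref{eq:inner} over the compact set $Z:=\{x\in A:|Px|\le r_0,\ \ell(x)\ge\frac12\}$, which contains $b$. We have $g\ge2$ on $Z$, and $g\ge6$ at all points of $Z$ with $|Px|=r_0$, while $g(b)<5$ for large $R$. Hence $g(a_2)\in[2,5]$ and $|Pa_2|<r_0$. Moreover, $\ell(a_2)>\frac12$ by \eqref{eq:tube}. So $a_2$ is a local minimizer of $g$ on $A$.

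Now choose $\theta:=g(a_2)/(4M)$, and let $a_1$ maximize $\ell$ over $A$. Then $|Pa_1|>r_1$ by \eqref{eq:tube}. In view of \eqref{eq:outer}, $a_1$ is a local maximizer of $g$ on $A$, and $g(a_1)=4\theta M=g(a_2)$.

\emph{Step 4: verification of \ref{it:B2}.}
By \eqref{eq:outer} and \eqref{eq:inner}, the gradients $\nabla g(a_1)$ and $\nabla g(a_2)$ stay bounded as $R\to\infty$. Furthermore,
\[
  \nabla h(\xi)=\frac{f'(\|\xi\|)}{\|\xi\|}\big(R^2P\xi+\ell(\xi)\nabla\ell\big),
\]
where the scalar factor is extended by continuity to $\xi=0$. This factor equals $2\theta$ at $a_1-b_j$ and is at most $10$ at $a_2-b_j$. With a constant $C$ independent of $R$, we conclude that
\[
  |Q_j|\ge R^2(2\theta r_1-10r_0)-C\ge\frac{r_1}{2M}R^2-C .
\]
So \ref{it:B2} holds for large $R$.
\end{proof}

We close with two examples. The first concerns a single cost, for which Theorem~\ref{thm:domain} makes no claim. The second concerns the assumption on $\JJ$.

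\subsubsection{The Quadratic Cost}
Let $h=|\cdot|^2$. Suppose that there is $x^0$ such that $x^0+\lambda(A-x^0)$ lies in the interior of $A$ for all $\lambda\in(0,1)$. A plan is optimal if and only if it maximizes $\int x\cdot y\dd\pi$ for its marginals. Hence the map $(x,y)\mapsto(x^0+\lambda(x-x^0),y)$ sends optimal plans to optimal plans. The images satisfy \eqref{eq:inward} and are thus enforceable. Letting $\lambda\to1$, we see that every optimal plan is enforceable, and both regularizations are convergent.

They do fail, however, on a Z-shaped polygon. Let $d=2$, $\rho=1$, and $\Omega_*=D\cup(-D)$ with $D=[-5,1]\times[-2,1]$. Take $a_1=-a_2=(-4,0)$ and $b_1=-b_2=(0,1)$, which all lie in $A$. Then $g(x)=4\,b_1\cdot x$. The set $A$ lies in $\{g\le0\}$ near $a_1$ and in $\{g\ge0\}$ near $a_2$, and $|\nabla g|=4<16=|Q_j|$. So this configuration is blocked on $A$, and Corollary~\ref{cor:fail} applies.

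\subsubsection{Identification of a Marginal}\label{sec:ident}
In \cite[Section~3.2.1]{HMM}, the marginal $\mu_1$ is identified from an observation $\pi^{\mathrm d}$ of the plan on an open Lipschitz set $D\subset\Omega$ by means of the functional $\|\pi-\pi^{\mathrm d}\|_{W^{-1,p'}(D)}^{p'}$, where $p'=p/(p-1)$. This functional is sequentially weak-$\ast$ continuous. For costs of norm type on convex domains, Corollary~\ref{cor:conv} therefore gives convergence for every $\marg$, in particular for empirical measures. Any weak-$\ast$ continuous penalty on $\mu_1$ may be added.

A penalty that is only lower semicontinuous can destroy convergence. Let $d=2$, $h=|\cdot|^2$, $A=\overline{B(0,2)}$, $a_1=-a_2=(-2,0)$, and $b_1=-b_2=(0,1)$. Since $g(a_1)=g(a_2)=0$ and $|\nabla g|=4<8=|Q_j|$, this configuration is blocked on $A'=\{a_1,a_2\}$. To the objective of Corollary~\ref{cor:fail}, add a penalty that vanishes at $\mu_1^*$ and equals a constant $C>(1+\rho)\max_\Omega\chi$ elsewhere, similarly to \cite[Remark~2.11]{Hil}. The sum meets all assumptions on the objective in \cite[Theorem~3.5]{HMM}, and $(\pi^*,\mu_1^*)$ is the only solution of \eqref{eq:BK}. Every minimizer of \eqref{eq:BKn} has $\bar\mu_1^n=\mu_1^*$. By Proposition~\ref{prop:block}, the plans $\bar\pi_n$ do not accumulate at $\pi^*$.

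\medskip
Two cases are not covered here. We do not treat non-differentiable $h$, which \cite{HMM} allows. For \eqref{eq:BKnp}, we also make no claim about the counterexamples when $\gamma_n$ is not $o(\delta_n^p)$.

\end{document}
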